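# The Asymmetry between Arms and Knapsacks: Computational Limits of Problem-Dependent Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether an efficient algorithm for the bandits with knapsacks (BwK) problem can have logarithmic problem-dependent regret on every instance. Such bounds are known when the underlying linear program (LP) has unique primal and dual solutions. We show that the answer is negative, assuming that some language in linear space requires exponential randomized time. For every $c$ and $\varepsilon>0$ we construct *one fixed instance* on which every algorithm with running time $O(T^c)$ has regret at least $T^{1/2-\varepsilon}$ for infinitely many horizons $T$, even if it knows the instance. In the proof, the fluctuations of the budgets run the verifier of an interactive proof, and the algorithm is forced to act as the prover. We then separate the two uniqueness conditions. With a unique dual solution, efficient algorithms achieve $O(\log T)$ regret. With only a unique primal solution, their best regret exponent is exactly $1/4$.

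## 1 Introduction

In the multi-armed bandit problem, a decision maker repeatedly chooses among arms with unknown reward distributions. *Bandits with knapsacks* (Badanidiyuru et al., 2013) adds limited resources, which every play consumes in random amounts. The model covers pricing with limited inventory, advertising with budgets, and network revenue management. Regret is measured against the optimal dynamic policy that knows the distributions.

When budgets are proportional to the horizon $T$, the worst-case regret is $\tilde O(\sqrt T)$ (Badanidiyuru et al., 2013; Agrawal and Devanur, 2014). A problem-dependent bound instead fixes the instance and lets $T$ grow. Flajolet and Jaillet (2015) obtained logarithmic bounds of this kind under non-degeneracy conditions, and Sankararaman and Slivkins (2021) did so for one resource and one optimal arm. Li, Sun and Ye (2021) obtained $O(\log T)$ regret for any number of arms and knapsacks without prior knowledge. Kumar and Kleinberg (2022) extended this to replenishable resources.

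Li et al. assume a unique and non-degenerate LP solution. Equivalently, the primal solution (the mix of arms) and the dual solution (the prices of the knapsacks) are both unique. One might hope that this assumption is only technical. When requests are observed before decisions are made, efficient policies have constant regret without it (Bumpensanti and Wang, 2020; Vera and Banerjee, 2021).

We show that in BwK, where the decision comes first, the assumption cannot be removed. The table summarizes our results. All hidden constants may depend arbitrarily on the instance, and the last column uses Assumption 1 below.

| Class of instances | Achieved by an efficient learning algorithm | Not achievable efficiently on the whole class, even with known distributions |
|---|---|---|
| Unique dual solution | $O(\log T)$ | |
| Unique primal solution | $O(T^{1/4}\log T)$ | $O(T^{1/4-\varepsilon})$ |
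| All instances | $O(\sqrt{T\log T})$ | $O(T^{1/2-\varepsilon})$ |

The lower bounds are our main contribution. An ordinary reduction writes a hard input into the instance, so a large enough instance-dependent constant absorbs it. Our instance is fixed, and the hard input is carried by the digits of the random budget deviations. We use convex terminal costs to impose non-convex constraints along the trajectory, and these constraints make the trajectory simulate a counter machine.

**Other related literature:** Papadimitriou and Tsitsiklis (1999) and Papadimitriou et al. (2021) prove hardness for stochastic control and online matching on growing instances. The $\Omega(\sqrt T)$ bounds of Sankararaman and Slivkins (2021) are statistical and use instances that change with $T$. Yan et al. (2024) improve on fluid policies for degenerate restless bandits with a unique LP solution. Martingales that move one coordinate at a time were studied by Aumann and Hart (1986), and Larsson and Wästlund (2013) simulate computation in deterministic heap games. We know of no earlier computational lower bound on the regret rate of a fixed BwK instance.

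## 2 Model and Setup

There are $m$ arms and $d$ resources. A play of arm $i$ returns a reward and a consumption vector, drawn independently of the past from a fixed distribution on $[0,1]^{d+1}$. The means are $\mu_i$ and $c_i=(c_{ji})_j$, and $C=(c_1,\dots,c_m)$.

Resource $j$ has budget $B_j=b_jT$ with $b_j\in(0,1]$. We write $\mathbf b=(b_j)_j$ and $b=\min_j b_j$. Rescaling the resources gives the equal budgets of Li et al. (2021). Resource 1 is time: $b_1=1$, and every period uses one unit, including a period spent idle. The process ends after period $T$, or at the first play that exceeds a budget. That play earns nothing.

An *instance* consists of the distributions and $\mathbf b$. It does not include $T$. Let OPT be the expected reward of the optimal dynamic policy, and let $\mathrm{Regret}_T$ be OPT minus the expected reward of the algorithm. The primal and dual LPs are

$$V(B)=\max\{\mu^\top x: Cx\le B,\ x\ge0\}=\min\{B^\top y: C^\top y\ge\mu,\ y\ge 0\}.$$

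Idling is the slack of the time constraint. The expected play counts of any policy satisfy $Cx\le B+\mathbf 1$, so $\mathrm{OPT}\le V(B)+1/b$.

An instance is *finite* if its distributions have finite support and all its data are rational. An algorithm is *efficient* if, for some $c$, its total running time on every finite instance is $O(T^c)$. The constant may depend on the instance, but $c$ may not. Solving one LP per period is efficient. Dynamic programming over all budget vectors has zero regret but takes time $T^{O(d)}$.

**Assumption 1.** *There are a language $\mathcal L\in\mathrm{DSPACE}(O(n))$ and $\delta>0$ such that no bounded-error randomized algorithm decides $\mathcal L$ in time $O(2^{\delta n})$.*

This is a worst-case assumption. It follows from the hypothesis that linear space requires circuits of size $2^{\Omega(n)}$, which is used to derandomize logarithmic space (Klivans and van Melkebeek, 2002). Some assumption is needed: if $\mathrm P=\mathrm{PSPACE}$, the optimal policy of a known finite instance can be run efficiently.

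## 3 Computing with Knapsacks

In this section, we introduce a game with fair coin flips, embed it in BwK, and use it to simulate an interactive proof. All proofs are in the appendix.

### 3.1 The Account Game

A player has a finite set $\mathcal A$ of *accounts*, whose balances $X=(X_a)$ start at zero. The player sees an integer vector $Z$ and then makes $N$ moves. In each move the player picks an account, and its balance changes by an independent fair sign $\pm1$.

A *clause* $\langle p,q\rangle$ is a pair of integer linear forms in $(X,Z)$. The coefficients of each account in $p$ and $q$ must lie in $\{0,\pm1\}$, and their product must be nonnegative. The clause is *satisfied* if $p\le0$ or $q\le0$.

Let $W$ be the sum of the balances that have the same coefficient in $p$ and in $q$. The *cost*, *baseline* and *penalty* of the clause are

$$\phi=\max\{|W|,\,|p-q|,\,p+q\},\qquad \psi=\max\{|W|,\,|p-q|\},\qquad g=\phi-\psi .$$

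Given a finite list of clauses, let $\Phi$ and $G$ be the total cost and the total penalty after move $N$.

**Lemma 1.** *Fix $N$, $Z$ and a clause.*

*(a) We have $g\ge0$, and $g=0$ if the clause is satisfied.*

*(b) The expected final baseline is the same for all strategies.*

*(c) Let $N\ge100$ and $2\le\theta\le\sqrt N$. Suppose that after $t\le N/2$ moves, $|W|\le2\sqrt N$ and $\min(p,q)\ge\theta$. Then under any continuation the expected final penalty is at least $c_0\theta^2/\sqrt N$, where $c_0>0$ is an absolute constant.*

The cost is convex, so knapsacks can implement it. By (b), minimizing it amounts to minimizing the non-convex penalty. By (c), an early violation cannot be fully repaired, although only the final position is charged.

### 3.2 From Accounts to Arms and Knapsacks

Suppose there are $K$ clauses. Each cost is a maximum of five linear forms, and we create a *test resource* for each of these $5K$ forms $\ell$. We also create three *quota resources*.

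A play of account arm $a$ adds a fair sign to $X_a$. A play of the input arm adds independent fair signs to all coordinates of $Z$, which starts at zero. Let $\Delta\ell$ be the resulting change in $\ell$, and let the integer $\kappa\ge1$ bound $|\Delta\ell|$. Let $\chi$ be a fresh fair $\{0,1\}$ coin.

| Arm | Reward | Consumption besides time |
|---|---|---|
| account $a$ | $2\kappa K$ | 1 of quota 1, and $\kappa+\Delta\ell$ of each test $\ell$ |
| input | $2\kappa K$ | 1 of quota 2, and $\kappa+\Delta\ell$ of each test $\ell$ |
| filler of a clause | $1$ | 1 of each of the five tests of that clause |
| master | $8\kappa K\chi$ | 1 of quota 3, $\chi$ of quotas 1 and 2, and $4\kappa\chi$ of each test |

At horizon $T=(4+2\kappa K)A$, the quotas have budgets $A$, $A$ and $2A$, and each test has budget $4\kappa A$. Let $\mathcal P$ be the instance without the master arm, and $\mathcal P'$ the instance with it. Dividing the rewards and all resources other than time by $8\kappa K$ gives finite instances in the sense of Section 2. We keep the unscaled units, which changes regret by a constant factor.

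For integer $A$, a run of an algorithm defines a play of the account game. Draw the outcomes of the input and master arms in advance. In $\mathcal P$, let $N=A$. In $\mathcal P'$, let $N=(A-\sum_{l\le2A}\chi_l)^+$. Let $Z$ be the sum of the first $N$ input draws. The moves are the first $N$ plays of account arms, completed with a fixed account if there are fewer.

Call $(N,Z)$ *safe* if some strategy achieves $G=0$ surely.

**Proposition 1.** *In both $\mathcal P$ and $\mathcal P'$, every algorithm satisfies*

$$\mathrm{Regret}_T\ \ge\ \mathbb E\big[G\cdot\mathbf 1\{(N,Z)\text{ is safe}\}\big].$$

*The primal LP of $\mathcal P'$ has a unique optimal solution.*

Penalties have scale $\sqrt N$. This is $T^{1/2}$ in $\mathcal P$ and typically $T^{1/4}$ in $\mathcal P'$, which explains the two exponents.

### 3.3 Counter Games

A *counter game* is a finite directed graph with a start vertex, an accepting vertex, and finitely many integer counters. An edge may increment or decrement one counter. A vertex may carry a *guard*, of the form "counter $i$ is $\le0$" or "counter $i$ is $\ge1$".

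A token moves along the edges. At a *coin vertex*, a fair coin selects one of two outgoing edges. Elsewhere the player selects the edge. The player wins at the accepting vertex, and loses at a false guard or at any other dead end.

**Lemma 2.** *For $\mathcal L\in\mathrm{DSPACE}(O(n))$ there are an integer $C_0$ and functions $f_n$ on $\{0,1\}^{C_0n}$ with the following properties for large $n$.*

*(a) Membership of an $n$-bit string in $\mathcal L$ can be decided in time $\mathrm{poly}(n)$ from the values of $f_n$ at $\mathrm{poly}(n)$ random points, each uniformly distributed.*

*(b) For every $D$ there is a counter game, independent of $n$, that behaves as follows. Let $k=\lceil C_0n/D\rceil$. Start counter 0 at $s_0=n$, start counters $1,\dots,D$ at $k$-bit numbers $s_1,\dots,s_D$, and start the others at zero. Let $s$ be the first $C_0n$ bits of $s_1\cdots s_D$. Then every play has at most $L=\mathrm{poly}(n)\,2^k$ edges. The player's first choices at designated vertices spell a claim. After claiming $f_n(s)$, the player can win surely. After any other claim, the player wins with probability at most $1/2$.*

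This lemma combines standard tools. They are sum-check (Lund et al., 1992; Shamir, 1992) in the style of Goldwasser et al. (2015), random self-reduction (Beaver and Feigenbaum, 1990; Babai et al., 1993), and counter machines (Minsky, 1967). What matters is that the input has about $Dk$ bits while $L$ is only about $2^k$.

### 3.4 From Counter Games to Clauses

We may assume that the start vertex is neither guarded nor a coin vertex. Subdivide every edge into five edges, placing its update on the middle one, and let $L$ refer to the subdivided graph. Append one edge from the accepting vertex to a new vertex $v_\infty$. The underlying undirected graph is now simple and triangle-free, and no edge with an update touches a guarded vertex.

Create an account $X_e$ for every edge $e$, two coin accounts $X_\alpha,X_\beta$, and an exit account $X_0$. Let $Z=(z,M,Z_0,\dots,Z_D)$ and $u=2z$. The token is represented by $u$ units of flow. Define

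$$E_v=u\,\mathbf 1\{v=\text{start}\}+\sum_{e\text{ into }v}X_e-\sum_{e\text{ out of }v}X_e,$$

$$R_i=Z_i+\sum_{e\text{ increments }i}X_e-\sum_{e\text{ decrements }i}X_e,\qquad Y=X_\alpha-X_\beta,$$

with $Z_i=0$ for $i>D$. Thus $E_v$ is the flow resting at $v$, and $R_i/u$ represents counter $i$.

We attach the following *conditions* to vertices.

- A guard on counter $i$ becomes $R_i\le u/2$ or $R_i\ge u/2$, respectively.
- A coin vertex gets $|Y|\le u$, and its predecessors get $Y=0$.
- The two successors of a coin vertex get $Y\ge u$ and $Y\le-u$, respectively.

Each condition consists of one or two inequalities $\ell\le0$. The clauses are:

- **(C1)** $\langle\pm E_v,\pm E_w\rangle$, with all four sign choices, for distinct non-adjacent $v,w$;
- **(C2)** $\langle-E_v,E_w\rangle$ for every edge $(v,w)$;
- **(C3)** $\langle E_v,\ell\rangle$ for every inequality $\ell\le0$ attached to $v$;
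- **(C4)** $\langle X_a-M,\,u\rangle$ for every account $a\ne0$;
- **(C5)** $\langle X_0,\,u-E_{v_\infty}\rangle$.

In (C2) the two forms share one account, with coefficient $+1$ in both. In the other clauses they share none. So these are valid clauses.

Clauses (C1) keep the token in one place, (C2) stop it from moving backward, and (C3) enforce the guards and the coins. Clauses (C4) and (C5) force progress. The sum of all balances is a simple random walk, and only the exit account can absorb its growth.

We say that $Z$ *encodes* $(s_0,\dots,s_D)$ if $u>0$, $M\ge Lu$, and $|Z_i-us_i|\le u/8$ for $0\le i\le D$.

**Proposition 2.** *Suppose that $Z$ encodes $(s_0,\dots,s_D)$. Then $(N,Z)$ is safe. Moreover, for $N\ge100$ and an integer $\theta\in[2,\sqrt N]$, there is a decoder that reads the moves with $O(N)$ arithmetic operations. Under any strategy, it outputs $f_n(s)$ except with probability*

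$$O\left(\frac{L\theta}{u}+\frac{M}{\sqrt N}+\frac{\sqrt N\,\mathbb E[G]}{\theta^2}\right).$$

*The hidden constant depends only on the counter game.*

## 4 Regret Lower Bound

By Propositions 1 and 2, an algorithm with small regret evaluates $f_n$ at a random point. By Lemma 2, this is enough to decide $\mathcal L$.

**Theorem 1.** *Under Assumption 1, for every $c\ge1$ and $\varepsilon\in(0,1/4)$ there are finite instances $\mathcal P$ and $\mathcal P'$ with the following properties.*

*(a) Every randomized algorithm with running time $O(T^c)$ on $\mathcal P$ has $\mathrm{Regret}_T\ge T^{1/2-\varepsilon}$ for infinitely many $T$.*

*(b) The primal LP of $\mathcal P'$ has a unique optimal solution. Every randomized algorithm with running time $O(T^c)$ on $\mathcal P'$ has $\mathrm{Regret}_T\ge T^{1/4-\varepsilon}$ for infinitely many $T$.*

*The algorithm may be designed for the instance and may know its distributions.*

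**Remarks.** The instance is chosen before the algorithm and does not depend on $T$. Taking $c=2$ gives one instance that defeats every algorithm with polylogarithmic work per period. This covers LP re-solving and first-order primal-dual methods, however they are tuned. The instance must depend on $c$, because dynamic programming solves each finite instance in time $T^{O(d)}$.

## 5 Matching Algorithms

We now return to unknown, arbitrary distributions on $[0,1]^{d+1}$. The results in this section do not use Assumption 1.

### 5.1 LCB and UCB

After $n_i$ plays of arm $i$, let $w_i=\min\{1,\sqrt{2\log T/n_i}\}$. Form $\mu^U,C^U$ by adding $w_i$ to the empirical means of arm $i$, and $\mu^L,C^L$ by subtracting it, truncating to $[0,1]$. The time row is known and is left exact. Both algorithms below solve $O(T)$ LPs of fixed size, so they are efficient when the widths are computed to $O(\log T)$ bits.

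### 5.2 A Unique Primal Solution

With a unique primal solution, all but $\tilde O(\sqrt T)$ plays are essentially forced. The algorithm makes those plays first, and then solves the remaining problem at the square-root rate. A single late re-solve goes back to Reiman and Wang (2008), and optimistic LPs to Agrawal and Devanur (2014).

**Algorithm 1 (two-phase).**

*Phase I.* Play each arm $\lceil T^{1/4}\rceil$ times. Then, first for $h=T^{9/10}$ and next for $h=\sqrt T\log T$:

1. Find $x^L$ maximizing $(\mu^L)^\top x$ subject to $C^Ux\le B$ and $x\ge0$.
2. Play each arm $i$ until $n_i\ge x_i^L-h$.

*Phase II.* Let $B'$ be the budget left after Phase I, and give each arm zero credit. An arm is *blocked* if it has ever consumed a resource that now has less than one unit left. Repeat the following $T$ times, and then idle.

1. Find $p\ge0$ maximizing $(\mu^U)^\top p$ subject to $C^Lp\le B'/T$, using only arms with positive empirical reward. Add $p_i$ to the credit of arm $i$.
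2. For each arm with credit at least one, remove one credit, and play the arm unless it is blocked.

**Proposition 3.** *If the primal LP has a unique optimal solution, Algorithm 1 has regret $O(T^{1/4}\log T)$.*

### 5.3 A Unique Dual Solution

Here we use the one-phase algorithm proposed by Li et al. (2021), who left its analysis open. Let $B^{(t)}$ be the budget left after period $t$, and let $\mathbf b^{(t)}=B^{(t)}/(T-t)$.

**Algorithm 2 (one-phase; Li, Sun and Ye).** In period $t$, find $p^t\ge0$ maximizing $(\mu^U)^\top p$ subject to $C^Lp\le\mathbf b^{(t-1)}$. Play arm $i$ with probability $p_i^t$, and idle with the remaining probability.

**Proposition 4.** *For $T\ge m+d$, Algorithm 2 has regret at most an absolute constant times $\sqrt{mT\log T}/b$. If the dual LP has a unique optimal solution, its regret is $O(\log T)$.*

This confirms the two rates conjectured by Li et al., the worst-case one up to a factor $\sqrt{\log T}$. We make no claim about optimal constants. Under Assumption 1, Theorem 1 shows that the logarithmic rate does not extend to all instances, for this or any other efficient algorithm.

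## 6 Conclusion

Under Assumption 1, the best problem-dependent regret exponent of efficient BwK algorithms is $0$ with a unique dual solution, $1/4$ with a unique primal solution, and $1/2$ in general. On the full class, fixing the instance therefore gives efficient algorithms no polynomial gain over the worst case.

Our hard instances are large, and their consumptions are strongly correlated across resources. It remains open whether the lower bounds persist when each arm consumes its resources independently.

## References

- Agrawal, S., Devanur, N. (2014). Bandits with concave rewards and convex knapsacks. *EC*.
- Aumann, R., Hart, S. (1986). Bi-convexity and bi-martingales. *Israel J. Math.* 54.
- Babai, L., Fortnow, L., Nisan, N., Wigderson, A. (1993). BPP has subexponential time simulations unless EXPTIME has publishable proofs. *Comput. Complexity* 3.
- Badanidiyuru, A., Kleinberg, R., Slivkins, A. (2013). Bandits with knapsacks. *FOCS*.
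- Beaver, D., Feigenbaum, J. (1990). Hiding instances in multioracle queries. *STACS*.
- Bumpensanti, P., Wang, H. (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66.
- Flajolet, A., Jaillet, P. (2015). Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800.
- Goldwasser, S., Kalai, Y., Rothblum, G. (2015). Delegating computation: interactive proofs for Muggles. *J. ACM* 62.
- Hoffman, A. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Klivans, A., van Melkebeek, D. (2002). Graph nonisomorphism has subexponential size proofs unless the polynomial-time hierarchy collapses. *SIAM J. Comput.* 31.
- Kumar, R., Kleinberg, R. (2022). Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*.
- Larsson, U., Wästlund, J. (2013). From heaps of matches to the limits of computability. *Electron. J. Combin.* 20.
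- Li, X., Sun, C., Ye, Y. (2021). The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. arXiv:2102.06385.
- Lund, C., Fortnow, L., Karloff, H., Nisan, N. (1992). Algebraic methods for interactive proof systems. *J. ACM* 39.
- Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.
- Papadimitriou, C., Pollner, T., Saberi, A., Wajc, D. (2021). Online stochastic max-weight bipartite matching: beyond prophet inequalities. arXiv:2102.10261.
- Papadimitriou, C., Tsitsiklis, J. (1999). The complexity of optimal queuing network control. *Math. Oper. Res.* 24.
- Reiman, M., Wang, Q. (2008). An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* 33.
- Sankararaman, K., Slivkins, A. (2021). Bandits with knapsacks beyond the worst case. arXiv:2002.00253.
- Shamir, A. (1992). IP = PSPACE. *J. ACM* 39.
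- Vera, A., Banerjee, S. (2021). The Bayesian prophet: a low-regret framework for online decision making. *Management Sci.* 67.
- Yan, C., Wang, W., Ying, L. (2024). Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

## Appendix A: Proofs of Section 3

### A1 Proof of Lemma 1

Part (a) follows from $p+q-|p-q|=2\min(p,q)$.

Let $S_r$ be a simple random walk with $r$ steps, and let $\nu_r(x)=\mathbb E|x+S_r|$. This function is convex, and $\nu_r(x)=\frac12\nu_{r-1}(x+1)+\frac12\nu_{r-1}(x-1)$. Hence, if a form $\ell$ has a nonzero integer coefficient on every account, $\nu_{N-t}(\ell)$ is a submartingale under any strategy. It is a martingale if all these coefficients are $\pm1$.

For a form $\ell$ evaluated after move $t$, put

$$J_t(\ell)=\tfrac12\nu_{N-t}(W+\ell)+\tfrac12\nu_{N-t}(W-\ell)=\mathbb E_S\max\{|W+S_{N-t}|,\,|\ell|\}.$$

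The account coefficients of $W\pm(p-q)$ are $\pm1$, and those of $W\pm(p+q)$ are odd. So $J_t(p-q)$ is a martingale and $J_t(p+q)$ is a submartingale. Since $J_N(p-q)=\psi$, part (b) follows.

For (c), run the submartingale $H_t=J_t(p+q)-J_t(p-q)$ from the given time until $\min(p,q)=0$ or until move $N$. The forms $p,q$ are integers and change by at most one per move, so they cannot skip zero. In the first case $H=0$ when we stop. In the second case $H_N=g$. The expected final penalty is therefore at least

$$H_t=\int_{|p-q|}^{p+q}\mathbb P_S(|W+S_{N-t}|\le r)\,dr\ \ge\ \theta\,\mathbb P_S(|W+S_{N-t}|\le\theta).$$

The inequality holds because the interval has length at least $2\theta$. By Stirling's formula, $S_{N-t}$ takes each value of the right parity in $[-3\sqrt N,3\sqrt N]$ with probability $\Omega(1/\sqrt N)$. This proves (c). ∎

### A2 Proof of Proposition 1

*Upper bound on the reward.* Consider only the plays that earn a reward. Let $A-N'$ be the number of master plays with $\chi=1$. Then $N'\ge N$, with equality in $\mathcal P$. There are at most $N'$ account plays and at most $N'$ input plays. Let $n$ be their total number, and let $\tilde\Phi$ be the cost of the position they produce.

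The filler of a clause with cost $\tilde\phi$ is played at most $4\kappa N'-\kappa n-\tilde\phi$ times. So the reward is at most

$$8\kappa K(A-N')+4\kappa KN'+(\kappa Kn-\tilde\Phi).$$

Adding or deleting one account or input play changes $\tilde\Phi$ by at most $\kappa K$. Hence adding a play does not decrease $\kappa Kn-\tilde\Phi$, and deleting one decreases it by at most $2\kappa K$. Passing to exactly $N$ plays of each kind needs at most $2(N'-N)$ deletions. Therefore

$$\text{reward}\ \le\ 8\kappa KA-2\kappa KN-\Phi. \tag{1}$$

*Attaining the bound.* A policy attains equality in (1) with any chosen strategy for the account game. It plays the master arm, if present, until it has $2A$ plays or $A$ successes. It then plays the input arm $N$ times, makes the $N$ moves, and exhausts the fillers. No budget is exceeded, and at most $2A+2N+2\kappa KN\le T$ periods are used.

*Regret.* Let $G^*(N,Z)$ be the least expected penalty in the account game. Conditional on its random seed and on all input and master draws, the algorithm is a strategy in that game. Thus $\mathbb E[G\mid N,Z]\ge G^*(N,Z)$. By (1) and Lemma 1(b),

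$$\mathrm{Regret}_T\ge\mathbb E[G-G^*(N,Z)].$$

Since $G^*=0$ on safe pairs, the claimed bound follows.

*Uniqueness.* Suppose an LP solution of $\mathcal P'$ uses the master arm $2(A-N')$ times, where $N'\ge0$. Account and input arms consume $\kappa$ of each test on average, so the same count bounds its value by $8\kappa KA-2\kappa KN'$. The value $8\kappa KA$ is attained, and only with $N'=0$. This forces all other variables to vanish. ∎

### A3 Proof of Lemma 2

*The functions.* Take a deterministic one-tape machine that decides $\mathcal L$ in space $O(n)$. Give it a unique accepting configuration, which is its own successor.

Let $h=\lceil\frac12\log_2n\rceil$. Let $\mathbb F$ be the field with $2^{8h}\ge n^4$ elements, and fix $\mathbb H\subset\mathbb F$ of size $2^h$. Write a configuration as the tape with the state marked at the head, using $rh=O(n)$ bits. It is then an element of $\mathbb H^r$.

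Let $F_i(a,b)$ be the polynomial on $\mathbb F^{2r}$, of degree less than $|\mathbb H|$ in each variable, that on $\mathbb H^{2r}$ indicates whether $a$ leads to $b$ in exactly $2^i$ steps. Then

$$F_{i+1}(a,b)=\sum_{e\in\mathbb H^r}F_i(a,e)\,F_i(e,b), \tag{2}$$

because both sides obey the degree bound and agree on $\mathbb H^{2r}$. Let $f_n=F_{rh}$. Its argument takes $16rh\le C_0n$ bits, and the remaining bits are ignored.

*Part (a).* Membership is the value of $F_{rh}$ at the pair of initial and accepting configurations. The total degree is less than $2r|\mathbb H|$, which is less than $|\mathbb F|$. Take a line through this point with a uniformly random direction. Query $2r|\mathbb H|$ points with nonzero parameters and interpolate. Each queried point is uniform.

*The verifier.* A deterministic finite automaton reading two configurations in parallel recognizes the successor relation. So on $\mathbb H^{2r}$, $F_0$ is a fixed linear function of a product of $r$ constant-size matrices, where the $j$-th matrix depends only on $(a_j,b_j)$. Interpolating each matrix entrywise evaluates $F_0$ anywhere in time $\mathrm{poly}(n)$ and space $O(n)$.

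The verifier holds a claim $F_i(\xi)+\lambda F_i(\xi')=\eta$. Initially $i=rh$, $\lambda=0$, $\xi=\xi'$ is the input, and the prover supplies $\eta$. For $i>0$, Lagrange interpolation and (2) turn the claim into

$$\sum_{a,b,e\in\mathbb H^r}\omega(a,b)\,F_{i-1}(a,e)\,F_{i-1}(e,b)=\eta .$$

Here $\omega$ is the interpolation kernel at $\xi$ plus $\lambda$ times the kernel at $\xi'$. Each kernel is a product of $2r$ explicit univariate polynomials of degree less than $|\mathbb H|$.

The verifier runs sum-check on the $3r$ variables. In each round the prover sends the partial sum as a polynomial in the next variable, of degree less than $2|\mathbb H|$. The verifier checks its sum over $\mathbb H$, fixes that variable at random, and keeps only the resulting value.

At the end, the prover supplies values $\eta_1,\eta_2$ for $F_{i-1}(a,e)$ and $F_{i-1}(e,b)$. The verifier checks $\omega(a,b)\eta_1\eta_2$ against the current value and draws a random $\lambda$. The new claim is

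$$F_{i-1}(a,e)+\lambda F_{i-1}(e,b)=\eta_1+\lambda\eta_2.$$

At $i=0$ the verifier checks the claim directly.

A truthful prover is always accepted. There are $O(n^2)$ rounds, and each turns a false claim into a true one with probability at most $2|\mathbb H|/|\mathbb F|$. The total is $O(n^{-3/2})\le1/2$. The verifier runs in time $\mathrm{poly}(n)$ and stores $O(r+|\mathbb H|)$ field elements, which is $O(n)$ bits.

*The counter game.* Run the verifier on one circular binary tape of $Jk$ cells, where $J\ge D$ is a constant. Store the tape in $J$ counters of $k$ bits each, the first $D$ of which hold the input. From counter 0, compute $k$ and $2^{k-1}$, and write $n$ on the tape.

To rotate the tape by one cell, halve each counter, keep the parities in the finite control, and add $2^{k-1}$ to the appropriate neighboring counters. This takes $O(2^k)$ counter steps, as does reading or writing the lowest bit. A rotation in the other direction is $Jk-1$ such rotations.

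Prover bits are choices at designated vertices, and random bits are coin vertices. A zero test is a branch with complementary guards, and rejection is a dead end. Every play has at most $\mathrm{poly}(n)\,2^k$ edges. ∎

### A4 Proof of Proposition 2

**Safety.** Follow a surely winning strategy of the counter game. When the token rests at $v$, we have $E_v=u$, and $E_w=0$ for all other $w$.

- To traverse $e=(v,w)$, move account $e$ until it has gained $u$. Meanwhile $E_v\ge0$, $E_w=u-E_v$, and all other $E$'s vanish.
- At a coin vertex, move account $\alpha$ until $|Y|=u$, and take the matching edge.
- Two vertices after a coin vertex, where no condition is attached, move the smaller coin account until $Y=0$.
- After acceptance, go to $v_\infty$ and use account 0 for all remaining moves.

Clauses (C1), (C2) and (C5) hold throughout by construction. Clause (C3) holds because the conditions at both ends of the current edge are true and do not involve its account. Every account other than 0 stays at most $Lu\le M$, which gives (C4). So all clauses are satisfied whenever the $N$ moves run out, and $G=0$.

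**The decoder.** We may assume that $L\theta/u$ and $M/\sqrt N$ are below a small constant, since otherwise the bound is trivial. A *violation* is a position where some clause has $\min(p,q)\ge\theta$.

The decoder tracks a token. Phase 0 begins at time 0, at the start vertex $v_0$. Phase $j$ ends when $E_{v_j}$ first falls to $\theta$.

Suppose there is no violation at that moment. By (C1), every vertex $w\ne v_j$ not adjacent to $v_j$ has $|E_w|<\theta$. The neighbors of $v_j$ are pairwise non-adjacent, so at most one of them has $|E_w|\ge\theta$. Since $\sum_vE_v=u$, exactly one does. Call it $v_{j+1}$ and begin phase $j+1$. At this time,

$$E_{v_{j+1}}=u+O(\theta),\qquad E_{v_j}=\theta,\qquad |E_w|<\theta\ \text{ for all other }w. \tag{3}$$

The decoder outputs the claim spelled by $v_0,v_1,\dots$, if there is one.

Let $U=\sum_aX_a$. We stop the analysis when the token reaches the accepting vertex or one of the following *failures* occurs.

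- **(F1)** There is a violation.
- **(F2)** $U\le-\sqrt N$, or $\lfloor N/2\rfloor$ moves have been made.
- **(F3)** The token crosses an edge backward.
- **(F4)** A phase ends with $\sum_e|X_e-un_e|>u/8$, where $n_e$ counts the token's traversals of $e$.

Suppose the token arrives at a vertex without failure. Then each $R_i$ is within $u/4$ of $u$ times the true value of counter $i$. By (C3), the conditions at the new vertex hold up to $\theta<u/4$, so its guard is true. Thus the token follows a legal play until the first failure, and there are at most $L+1$ phases.

Each form in a clause changes by at most one per move. So throughout phase $j$, including its last move:

- $|E_w|\le\theta$ for $w\ne v_j$ not adjacent to $v_j$, by (C1);
- $E_w\ge-\theta$ for every predecessor $w$ of $v_j$, by (C2);
- $X_a\le M+\theta$ for every account, by (C4) and (C5), since $v_\infty$ is not adjacent to $v_j$.

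**Probability of (F1).** Until we stop, every balance is at most $M+\theta$ and $U\ge-\sqrt N-1$. Hence $|W|\le2\sqrt N$ for every clause. Lemma 1(c) gives

$$\mathbb P(\mathrm{F1})\le\frac{\sqrt N\,\mathbb E[G]}{c_0\theta^2}.$$

**Probability of (F2).** Under any strategy $U$ is a simple random walk, and it stays at most $|\mathcal A|(M+\theta)$ until we stop. The gambler's ruin formula and the reflection principle give $\mathbb P(\mathrm{F2})=O(M/\sqrt N)$.

**Probability of (F3).** For a predecessor $w$ of $v_j$, the process $E_w+\theta$ is a nonnegative martingale during phase $j$. It starts at no more than $2\theta$, so it reaches $u/2$ with probability at most $4\theta/u$. Thus $\mathbb P(\mathrm{F3})=O(L\theta/u)$.

**Probability of (F4).** Let $e$ be an edge that does not touch $v_j$. The graph is triangle-free, so $e$ has an endpoint $w$ not adjacent to $v_j$. The process $E_w^2$, minus the number of moves on edges at $w$, is a martingale. Also $|E_w|\le\theta$ during the phase. So account $e$ is moved at most $\theta^2$ times in expectation, and its change during the phase satisfies $\mathbb E|\Delta X_e|\le\theta$.

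Now let $e$ join $v_j$ to a neighbor $w$, and suppose the phase ends with a forward move and no violation. By (3), $\Delta E_w=u\,\mathbf 1\{w=v_{j+1}\}+O(\theta)$. No other edge at $w$ touches $v_j$. Hence

$$\big|\Delta X_e-u\,\mathbf 1\{w=v_{j+1}\}\big|\le O(\theta)+\sum_{e'\text{ not touching }v_j}|\Delta X_{e'}|.$$

Each phase therefore adds $O(\theta)$ in expectation to the error in (F4). Markov's inequality gives $\mathbb P(\mathrm{F4})=O(L\theta/u)$.

**The coins.** Let $v_j$ be a coin vertex. At the start of phase $j$ we have $E_{v_{j-1}}=\theta$, so (C3) gives $|Y|<\theta$. During the phase, $|Y|\le u+\theta$. Reaching the two successors without failure requires $Y>u-\theta$ and $Y<-u+\theta$, respectively. Optional stopping for the nonnegative martingales $u+\theta\pm Y$ shows that each successor is reached with conditional probability at most $\frac12(1+2\theta/u)$.

**The decoding error.** Let $\mathrm{val}_j$ be the optimal winning probability in the counter game after $v_0,\dots,v_j$. Set it to zero after a failure and to one after acceptance. By the bound on the coins, $(1+2\theta/u)^{-j}\mathrm{val}_j$ is a supermartingale.

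After a wrong claim, acceptance without failure therefore has conditional probability at most $\frac12(1+2\theta/u)^L\le\frac23$. Every run ends in acceptance or failure, so

$$\mathbb P(\text{wrong claim})\le3\,\mathbb P(\text{failure}).$$

A run that produces no claim is a failure. The decoding error is thus at most $4\,\mathbb P(\text{failure})$, and the four bounds above complete the proof. ∎

## Appendix B: Proof of Theorem 1

**The instances.** Take $\mathcal L$ and $\delta$ from Assumption 1, and $C_0$ from Lemma 2. Let $a=\lceil11/\varepsilon\rceil$, and choose an integer

$$D>8a(c+1)C_0/\delta.$$

Build the counter game, the clauses, and the instances $\mathcal P,\mathcal P'$ as in Section 3. They are now fixed. Constants below may depend on them and on the algorithm, but not on $n$.

Suppose an algorithm with running time $O(T^c)$ contradicts (a) or (b). We use it to evaluate $f_n$ at a uniformly random point $s$. Pad $s$ with random bits to obtain uniform $k$-bit numbers $s_1,\dots,s_D$, and let $s_0=n$.

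**The scales.** Set

$$N_0=4^{ak},\qquad \gamma=2^{\lceil k/D\rceil},\qquad \rho=\gamma^22^k\le2^{3k},\qquad u_0=\frac{\sqrt{N_0}}{\rho},\qquad\theta=\frac{\sqrt{N_0}}{\rho^2}.$$

For large $n$ we have $L\le\gamma2^k$. Use the horizon with $A=N_0$ for $\mathcal P$, and with $A=N_0^2$ for $\mathcal P'$. In either case the regret is $O(N_0^{1/2-\varepsilon})$.

**Planting the input.** Draw $(N,Z)$ as follows. In $\mathcal P$, take $N=N_0$. In $\mathcal P'$, take $N$ uniform among the integers in $[N_0,2N_0]$. Then draw the coordinates of $Z$ in order, each uniformly among the integers with the parity of $N$ in its range:

$$z\in[u_0/2,\,u_0],\qquad M\in[2\gamma2^ku_0,\ 4\gamma2^ku_0],\qquad |Z_i-us_i|\le u/8\quad(0\le i\le D).$$

This $Z$ encodes $(s_0,\dots,s_D)$, so $(N,Z)$ is safe.

Next draw the input and master outcomes from their true conditional law given $(N,Z)$. This only requires randomly permuting sequences with prescribed sums. It can be done with fair bits up to an error $2^{-n}$, which we ignore. Run the algorithm with fresh signs for the account arms, and apply the decoder.

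**Change of measure.** Let $\mathbb Q$ be the law of this experiment, with $s$ uniform. Given $N$, each value of $Z$ has $\mathbb Q$-probability

$$O\big(u_0^{-2}\,(\gamma2^ku_0)^{-1}\,(2^ku_0)^{-D}\big).$$

All $D+3$ coordinates are $O(\sqrt{N_0})$, so by Stirling's formula the true probability of the same value is $\Omega(N_0^{-(D+3)/2})$. In $\mathcal P'$, each $N\in[N_0,2N_0]$ has true probability $\Omega(1/N_0)$. The density of $\mathbb Q$ with respect to the true law is therefore

$$O(\rho^2\gamma^{2D+1})=O(2^{9k}).$$

Proposition 1 now gives $\mathbb E_{\mathbb Q}[G]=O(2^{9k}N_0^{1/2-\varepsilon})$.

**Error and running time.** We have

$$\frac{L\theta}{u}\le\frac1\gamma,\qquad \frac{M}{\sqrt N}\le\frac4\gamma,\qquad \frac{\sqrt N}{\theta^2}=O\left(\frac{2^{12k}}{\sqrt{N_0}}\right).$$

Since $N_0^{\varepsilon}\ge2^{22k}$, Proposition 2 bounds the probability of not returning $f_n(s)$ by

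$$O\big(1/\gamma+2^{21k}N_0^{-\varepsilon}\big)=2^{-\Omega(n)}.$$

One evaluation takes time $O(T^{c+1})=O(2^{4a(c+1)k})=O(2^{\delta n/2})$, by the choice of $D$. Lemma 2(a) and a union bound then decide $\mathcal L$ on every input with bounded error in time $O(2^{\delta n})$. This contradicts Assumption 1. The uniqueness in (b) is part of Proposition 1. ∎

## Appendix C: Proofs of Section 5

Draw $T$ outcomes of each arm in advance. Let $\mathcal E$ be the event that, for every arm and coordinate, the sum over every block of $l$ consecutive outcomes is within $\sqrt{2l\log T}$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2m(d+1)/T^2$, which contributes negligibly to the bounds. On $\mathcal E$, the confidence bounds are valid and lie within $2w_i$ of the means.

We use the bound of Hoffman (1952). It states that the distance from a point to a nonempty polyhedron is at most a constant times the point's largest constraint violation, with a constant that depends only on the constraint matrix.

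### C1 Proof of Proposition 3

We work on $\mathcal E$ and take $T$ large. Let $x^*$ be the primal solution and $\mathcal I^*$ its support.

**Phase I.** The vector $(1-2w^\top x^*/(bT))\,x^*$ is feasible for the pessimistic LP. So $x^L$ is feasible for the true LP and has value $V(B)-O(w^\top x^*)$. Uniqueness and Hoffman's bound give $\|x^L-x^*\|=O(w^\top x^*)$.

In the first pass this is $O(T^{7/8}\sqrt{\log T})=o(h)$. Hence only arms in $\mathcal I^*$ get further plays, and each gets $\Omega(T)$ of them. In the second pass the error is then $O(\sqrt{T\log T})=o(h)$. With $h=\sqrt T\log T$, the counts $n$ after Phase I satisfy

$$x_i^*-2h\le n_i\le x_i^*-h/2\quad(i\in\mathcal I^*),\qquad n_i=\lceil T^{1/4}\rceil\quad(i\notin\mathcal I^*).$$

No budget has been exceeded. A resource used by an arm in $\mathcal I^*$ has mean slack $\Omega(h)$, which dominates the noise. The other resources are used only by the initial plays.

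**The benchmark.** Let $n^\circ$ maximize $\mu^\top n^\circ$ over the count vectors whose pre-drawn consumption fits in $B$. By Wald's identity, $\mathrm{OPT}\le\mathbb E[\mu^\top n^\circ]+1$.

Let $\Lambda=\sqrt{2mT\log T}$. On $\mathcal E$ we have $Cn^\circ\le B+\Lambda\mathbf 1$, and the counts $\lfloor(1-\Lambda/(bT))x^*\rfloor$ fit in $B$. So $\mu^\top n^\circ\ge V(B)-O(\Lambda)$, and Hoffman's bound gives $\|n^\circ-x^*\|=O(\Lambda)=o(h)$.

Thus $n^\circ\ge n$ on $\mathcal I^*$, and the extra plays $(n^\circ-n)^+$ number $O(h)$. They consume at most $B'+O(T^{1/4})$. Put $\eta=\sqrt{h\log T}=T^{1/4}\log T$. Then $C(n^\circ-n)^+\le B'+O(\eta)$. The function $V$ is Lipschitz, being a minimum over finitely many dual vertices. Therefore

$$\mu^\top n^\circ\le\mu^\top n+V(B')+O(\eta). \tag{4}$$

**Phase II.** For large $T$, an empirical mean is positive exactly when the true mean is, and $C^L\ge C/2$. So Phase II exceeds no budget and plays only arms with $\mu_i>0$. Its counts $n'$ satisfy $\mu^\top(n+n')\le\mu^\top n^\circ$, and hence $\|n'\|_1=O(h)$.

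Call credit *live* if its arm is unblocked at the start of the iteration in which it is given. The live credit of arm $i$ lies in $[n_i',n_i'+2]$, and at most two units of it arrive between consecutive plays. So the sum of $p_iw_i$ over all live credit is $O(\eta)$.

Suppose resource $j$ falls below one unit in iteration $l$, with $l=0$ if it starts below one. Then

$$B_j'-1\le lB_j'/T+O(\eta),$$

so $(T-l)B_j'/T=O(\eta)$. Since $C^L\ge C/2$, the arms with $c_{ji}>0$ receive only $O(\eta)$ credit afterwards. Hence all but $O(\eta)$ of the credit is live.

By optimism, $(\mu^U)^\top p\ge V(B')/T$ in every iteration. Summing gives $\mu^\top n'\ge V(B')-O(\eta)$. Together with (4) and Wald's identity, this bounds the regret by $O(\eta)$. ∎

### C2 Proof of Proposition 4

Let $e_t=w^\top p^t$, with the widths taken at the start of period $t$. Let $C_{j,t}$ be the realized consumption, and let $\zeta_{j,t}=(Cp^t)_j-C_{j,t}$, which is a martingale difference. Set these quantities to zero after termination. As in Li et al. (2021), for $j\ge2$,

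$$b_j^{(t)}=b_j^{(t-1)}+\frac{b_j^{(t-1)}-(Cp^t)_j+\zeta_{j,t}}{T-t}, \tag{5}$$

while $b_1^{(t)}=1$. On $\mathcal E$ we have $Cp^t\le\mathbf b^{(t-1)}+2e_t\mathbf 1$.

**Worst case.** Let

$$Q_t=\sum_{l\le t}\frac{2e_l}{T-l}+\max_{j\ge2}\Big|\sum_{l\le t}\frac{\zeta_{j,l}}{T-l}\Big|.$$

On $\mathcal E$, (5) gives $\mathbf b^{(t)}\ge(1-Q_t/b)\,\mathbf b$. By optimism,

$$\mu^\top p^t\ge V(\mathbf b)-Q_{t-1}/b-2e_t.$$

This also holds with $p^t=0$ after a budget is exceeded, because then $Q_{t-1}>b$.

We have $\mathbb E\sum_te_t=O(\sqrt{mT\log T})$. The first part of $Q_t$ sums over $t<T$ to at most $2\sum_te_t$. By Azuma's inequality, the second part has mean $O(\sqrt{\log(2d)/(T-t)})$. Summing over $t$ proves the first claim.

**Unique dual solution.** Let $y^*$ be the dual solution, and let $\Delta_i=c_i^\top y^*-\mu_i$. By Hoffman's bound there is $r\in(0,b)$ such that $\mathbf b^\top(y-y^*)\ge2r\|y-y^*\|_1$ for every dual feasible $y$. Let

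$$\mathcal Z=\{\beta:\ \beta_j\ge b_j-r\text{ for all }j,\ \text{ and }\beta_j\le b_j+r\text{ whenever }y_j^*>0\}.$$

For $\beta\in\mathcal Z$ and dual feasible $y$, we then have $\beta^\top(y-y^*)\ge r\|y-y^*\|_1$.

Suppose $\mathcal E$ holds and $\beta=\mathbf b^{(t-1)}\in\mathcal Z$. An optimal dual solution $\hat y$ of the optimistic LP is feasible for the true dual, and

$$\beta^\top\hat y=(\mu^U)^\top p^t\le (y^*)^\top Cp^t+2e_t\le\beta^\top y^*+O(e_t).$$

So $\|\hat y-y^*\|_1=O(e_t)$. By complementary slackness, every arm with $p_i^t>0$ satisfies $\Delta_i=O(e_t+w_i)$. Hence there is a constant $\eta_0>0$ such that, whenever $e_t\le\eta_0$:

- every constraint with $y_j^*>0$ is tight in the optimistic LP;
- every arm with $p_i^t>0$ and $\Delta_i>0$ has $w_i>\eta_0$.

In particular, $|(Cp^t)_j-\beta_j|=O(e_t)$ whenever $y_j^*>0$. This bound is trivial when $e_t>\eta_0$.

*Staying in $\mathcal Z$.* Let $h=\lceil A_0\log T\rceil$ for a large constant $A_0$, and consider periods $t\le T-h$. If an arm is played $n$ times in these periods, its $l$-th play has width at most $2\sqrt{\log T/l}$ and occurs with $T-t\ge h+n-l$. By the rearrangement inequality,

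$$\sum_{l\le n}\frac{1}{\sqrt l\,(h+n-l)}\le\sum_{l\ge1}\frac1{\sqrt l\,(h+l-1)}=O(h^{-1/2}).$$

The quantity $e_t$ is the conditional mean of the played arm's width. So by the maximal Azuma inequality, with probability $1-O(1/T)$, both $\sum_{t\le T-h}e_t/(T-t)$ and all partial sums of $\zeta_{j,t}/(T-t)$ are $O(\sqrt{\log T/h})$. For large $A_0$, (5) then keeps $\mathbf b^{(t)}$ in $\mathcal Z$ through period $T-h$.

*Regret.* Let $\tau$ be the earlier of $T-h$ and the exit time from $\mathcal Z$. No budget is exceeded before period $\tau$. The primal-dual decomposition of Li et al. (2021) gives

$$V(B)-\mathbb E\sum_{t\le\tau}\mu^\top p^t=(y^*)^\top\mathbb E\big[B^{(\tau)}\big]+\mathbb E\sum_{t\le\tau}\Big(\Delta^\top p^t+y_1^*\,(1-\mathbf 1^\top p^t)\Big).$$

The first term is $O(h)$.

On $\mathcal E$, each summand of the second term is at most a constant times the conditional probability of playing an arm with $w_i>\eta_0/2$. If $e_t>\eta_0$, that probability is at least $\eta_0/2$. Otherwise the two properties listed above apply. There are only $O(\log T)$ plays of arms with $w_i>\eta_0/2$, so the regret is $O(\log T)$. ∎
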